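# THE EXACT EXPONENT OF THE BAND–SNAPSHOT TRADEOFF IN WELL-CONDITIONED COMPLEX GAUSSIAN GRAPHICAL MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recovery of a conditional independence graph with $p$ nodes and degree at most $d$, given $K$ independent proper complex Gaussian snapshots in each of $M$ frequency bands. The inverse covariances vary arbitrarily across bands, with eigenvalues in a fixed interval $[1,\kappa]$. Every edge has root-mean-square partial coherence at least $\theta$. Let $\theta\to0$ with $K\ge\ln^{11}(1/\theta)$, $\max(d,K)\le c_0(\kappa)\theta^{-2}$, $d\ge2$ and $p\ge(d+1)^2$. We prove that the minimax number of bands for exact recovery is $K^{-2}\theta^{-(4+o(1))/\omega}\ln p$. Here $\omega=1$ for $K\ge d$, and otherwise $\omega<1$ is an explicit function of $K/d$ and $\kappa$. This gives the price of having fewer snapshots per band than a node has neighbors. The selector uses exhaustive search in general, and a greedy search attains the same exponent when $K=o(d)$.

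**Keywords:** Complex Gaussian graphical models; frequency domain; graph selection; minimax sample complexity.

## 1. INTRODUCTION

The conditional independence graph (CIG) of a proper complex Gaussian vector joins nodes $i$ and $j$ when entry $(i,j)$ of its inverse covariance is nonzero. For $n$ i.i.d. observations, $s$ edges and bounded eigenvalues, Tugnait [1] analyzes a SCAD-penalized estimator under the condition $(p+s)\ln p/n\to0$. A stated motivation is graph selection for time series. There the Fourier coefficients are grouped into $M$ bands of $K$ snapshots, each band is modeled as an i.i.d. complex Gaussian sample, and all bands share one graph [2]. A rapidly varying spectrum forces $K$ to be small. The basic question is therefore how far additional bands can compensate for a shortage of snapshots.

The closest earlier analysis is that of Tran, Abramenko and Jung [3], who treat the real-valued version of this model under essentially our assumptions. Their exhaustive neighborhood regression requires $K>3d$, where $d$ bounds the degree. When $K\le d$, any $d$ regressors fit a band perfectly, so least-squares residuals cannot distinguish between them. The converse in [4] bounds the total sample size and does not describe the effect of $K/d$.

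We determine the exponent of this tradeoff on both sides of $K=d$. The result assumes a fixed condition number bound, and $K$ between a polylogarithm of $1/\theta$ and a small multiple of $\theta^{-2}$, where $\theta$ is the edge strength. The converse applies to every selector, including penalized likelihood with any penalty.

Several ingredients have precedents. Kong and Valiant [5] estimate explained variance from fewer samples than dimensions by combining polynomial approximation with products over distinct samples, and our statistic follows that idea. Their error bound loses $L^{O(L)}$ at degree $L$, which would hide the exponent we seek. Lu [6] studies minimax estimation of linear functionals in a single regression with proportional dimensions. Harmonic measure classically governs analytic continuation [7], and our extremal functions are of Zolotarev type [8]. Reducing moment diagrams by erasing vertices of degree two is a standard device; see, e.g., [9]. We test candidate neighborhoods as in [10], and use forward–backward search as in [11]. The main new tools are a high-moment bound with no exponential loss in the degree (Lemma 2) and a pair of priors with an explicit likelihood ratio (Lemma 5).

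Sec. 2 defines the model and the exponent. Sec. 3 states Theorem 1 (achievability), Theorem 2 (converse) and Theorem 3 (greedy selection), which are proved in Secs. 4–6. Sec. 7 evaluates the exponent in an example.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

We write $\iota=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_h=(\mathbb E|Y|^h)^{1/h}$ for a random variable $Y$. The vector $e_i$ is a coordinate vector, and $P_A$ projects onto the coordinates in $A$. The symbol $\mathrm{Av}$ denotes an average over tuples of distinct indices in $[K]=\{1,\dots,K\}$. Throughout, $\kappa>1$ is fixed. Unless stated otherwise, the positive constants $C,c$ and those implicit in $\asymp$ depend only on $\kappa$. They may change from line to line.

### 2.2. Multiband Model

We observe independent vectors
$$x_m(t)\sim\mathcal N_c(0,\Sigma_m)\ \text{ in }\mathbb C^p,\qquad m\in[M],\quad t\in[K].$$
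Let $\Omega_m=\Sigma_m^{-1}$. The edge set $\mathcal E_0$ consists of the pairs $\{i,j\}$, $i\ne j$, with $\Omega_{mij}\ne0$ for some $m$. This is the model of [2]. We take it as exact, and do not study how well it approximates the Fourier transform of a finite record.

### 2.3. The Exponent

For $0<\alpha\le1$, put $y=\sqrt\alpha$, $b=(1-1/\kappa)y$, and
$$J(x)=\int_b^x\frac{ds}{\sqrt{s(s-b)(1-bs)}},\qquad \omega(\alpha)=\frac{J(y)}{J(1)}.\tag{1}$$
Set $\omega(\alpha)=1$ for $\alpha>1$. In (1) we have $1/\kappa\le1-bs\le1$, and without this factor the integral equals $2\,\mathrm{arccosh}\sqrt{x/b}$. Hence $J(y)\asymp1$, and
$$\frac1{\omega(\alpha)}\asymp\ln\frac1b\asymp1+\ln\frac1\alpha\quad(\alpha\le1),\qquad
\frac1{\omega(\alpha)}\sim\frac{\ln(1/\alpha)}{2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}\quad(\alpha\to0).\tag{2}$$
The function $\omega$ is continuous in $(\alpha,\kappa)$. With (2), this shows that $\omega(\alpha')/\omega(\alpha)\to1$ whenever $\alpha'/\alpha\to1$.

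Both the upper and the lower bound use the function
$$\Phi(\zeta)=e^{\pi J(\zeta)/J_0},\qquad J_0=\int_0^b\frac{ds}{\sqrt{s(b-s)(1-bs)}}\in[\pi,\pi\sqrt\kappa].$$
Continuing $J$ once around the slit $[0,b]$ adds $2\iota J_0$. Thus $\Phi$ is analytic and zero-free in $\{|\zeta|<1/b\}\setminus[0,b]$. Its boundary values on the two sides of the slit are complex conjugates of modulus one.

On the unit circle, $\zeta(\zeta-b)(1-b\zeta)=\zeta^2|1-b\zeta|^2$, so $\mathrm{Re}\,J$ is constant there. With $\gamma=\pi J(y)/J_0\asymp1$, we obtain
$$\Phi(y)=e^\gamma,\qquad\text{and}\qquad|\Phi|=e^{\gamma/\omega},\quad|\Phi'/\Phi|\le\kappa\quad\text{on }|\zeta|=1.\tag{3}$$
So $\omega$ is the harmonic measure of the unit circle, seen from $y$, in the disc slit along $[0,b]$.

## 3. THEORETICAL ANALYSIS

The model class is defined by three assumptions, with $d,\kappa,\theta$ known.

(A1) Every node has at most $d$ neighbors in $\mathcal E_0$.

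(A2) $I\preceq\Omega_m\preceq\kappa I$ for every $m$.

(A3) Every $\{i,j\}\in\mathcal E_0$ satisfies $\displaystyle\frac1M\sum_{m=1}^M\frac{|\Omega_{mij}|^2}{\Omega_{mii}\Omega_{mjj}}\ge\theta^2$.

Assumption (A2) is the eigenvalue condition of [1] after rescaling. No incoherence condition is imposed. With $\Lambda=\ln(1/\theta)$, we work in the range
$$K\ge\Lambda^{11},\qquad\max(d,K)\le c_0\theta^{-2},\qquad d\ge2,\qquad p\ge(d+1)^2,\tag{4}$$
where $c_0=c_0(\kappa)\in(0,1)$ is fixed in Sec. 5. Assumptions (A2)–(A3) already force every degree to be at most $\kappa\theta^{-2}$, so the bound on $d$ costs only a constant factor. Define
$$M_\varepsilon=K^{-2}\,\theta^{-(4+\varepsilon)/\omega(K/d)}\,\ln p .$$

**Theorem 1 (Achievability):** Fix $\varepsilon\in(0,1)$. Suppose that (4) holds, $\theta\le\theta_0(\kappa,\varepsilon)$ and $M\ge M_\varepsilon$. Under (A1)–(A3), the selector of Sec. 4 returns $\mathcal E_0$ with probability at least $1-1/p$. •

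**Theorem 2 (Converse):** Fix $\varepsilon\in(0,1)$. Suppose that (4) holds, $\theta\le\theta_0(\kappa,\varepsilon)$ and $2\le M\le M_{-\varepsilon}$. For every selector, there is a model satisfying (A1)–(A3) under which it returns $\mathcal E_0$ with probability less than $1/2$. •

Let $M^*$ be the least $M\ge2$ for which some selector succeeds with probability at least $1/2$ throughout the class. As $\theta\to0$, uniformly in the range (4), the two theorems give
$$\boxed{\,M^*=K^{-2}\,\theta^{-(4+o(1))/\omega(K/d)}\,\ln p\,}\tag{5}$$

**Theorem 3 (Greedy selection):** Fix $\varepsilon\in(0,1)$. Let $\theta\to0$ and $K/d\to0$ in the range (4), with $M\ge M_\varepsilon$. Then the conclusion of Theorem 1 eventually holds for a greedy selector that uses $p^2MK^{O(\Lambda)}$ arithmetic operations. •

**Remark 1:** In the range (4), formulas (2) and (5) have the following consequences.

- For $K\ge d$, $M^*=K^{-2}\theta^{-4+o(1)}\ln p$. The exponent of $1/\theta$ is strictly larger at every fixed ratio $K/d<1$.
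- $M^*/\ln p$ is bounded by a polynomial in $1/\theta$ if and only if $K/d$ stays bounded away from zero.
- For $K=o(d)$, $M^*=(d/K)^{(1+o(1))\ell}\ln p$, where $\ell=2\Lambda/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

The running time in Theorem 3 is polynomial in the data size $pKM$ when $K\le d^{1-c}$ for a fixed $c>0$. □

## 4. PROOF OF THEOREM 1

We first construct a polynomial approximation to the inverse. We then bound the fluctuations of the associated unbiased statistic.

**Lemma 1:** Let $0<\alpha\le1$ and $0<\tau\le1/2$. There is a real polynomial $Q(\zeta)=\sum_{l=0}^LQ_l\zeta^l$, with $L\le C\ln(1/\tau)$, such that
$$\Big|Q(yu)-\frac1{1-u}\Big|\le\tau\quad(0\le u\le1-1/\kappa),\qquad
\|Q\|:=\sum_l|Q_l|\le CL^2\tau\,(C/\tau)^{1/\omega(\alpha)}.\quad\bullet$$

*Proof:* Let $n=\lceil\gamma^{-1}\ln(4\kappa/\tau)\rceil$ and $W=\Phi^n+\Phi^{-n}$. This function is continuous across the slit, hence analytic in $|\zeta|<1/b$. It is real on $(b,1)$, satisfies $|W|\le2$ on the slit, and has $W(y)\ge e^{n\gamma}$. Therefore
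$$f(\zeta)=\frac{1-W(\zeta)/W(y)}{1-\zeta/y}$$
differs from $(1-\zeta/y)^{-1}$ on the slit by at most $2\kappa e^{-n\gamma}\le\tau/2$.

By (3) and the maximum principle, $|W'|\le2\kappa ne^{n\gamma/\omega}$ on the unit disc. Thus $|f|$ on the disc, and every Taylor coefficient of $f$, are bounded by $H=2\kappa ne^{n\gamma/\omega-n\gamma}$. Let $Q$ be the Taylor polynomial of degree $L=\lceil Cn\rceil$. By (2), for $C$ large the truncation error on the slit is at most $\kappa Hb^L\le\tau/2$. Finally, $\|Q\|\le(L+1)H$. ■

**Lemma 2:** Let $k\ge K$. Let $z_1,\dots,z_K$ be independent standard complex Gaussian vectors of a common dimension at most $k$, and put $Z_t=z_tz_t^H-I$. Let $D_1,\dots,D_s$ be matrices of norm at most one, with $\mathrm{rank}\,D_s\le1$. Define
$$\Psi=\sum_{t_1,\dots,t_s\ \mathrm{distinct}}\mathrm{tr}(Z_{t_1}D_1\cdots Z_{t_s}D_s).$$
If $h\ge2$ is even and $N:=2sh\le K/s^6$, then
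$$\|\Psi\|_h\le C(kK)^{s/2}\sqrt{N/k}.\tag{6}$$
If, in addition, one of $D_1,\dots,D_{s-1}$ has rank at most $a$, for an integer $1\le a\le k/s^6$, then
$$\|\Psi\|_h\le C(kK)^{s/2}\sqrt{N\max(a,N)}\,/\,k.\tag{7}$$
The constant $C$ is absolute. •

*Proof:* We prove (7) first. Represent each of the $h$ traces in $\mathbb E|\Psi|^h$ by a polygon whose $2s$ sides are alternately $z$ and $z^H$. Its corners alternately carry an index $t_r$ and a matrix $D_r$ (or its adjoint). There are $N$ corners in total.

Wick's formula sums over orientable gluings of $z$-sides to $z^H$-sides. Centering and distinctness exclude gluing two sides of the same polygon. Hence every vertex, meaning a class of identified corners, contains at least two corners.

Give the index corners size $K$. Give the two low-rank corners of each polygon sizes $1$ and $a$, and call them *special*. Give the remaining corners size $k$. All corners that are not special are *ordinary*. Write $n_c$ for the size of corner $c$.

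An index vertex contributes at most $K$ choices. A matrix vertex contributes the trace of a product of contractions, which is bounded by their smallest rank. Consequently
$$\mathbb E|\Psi|^h\le\Big((kK)^{s/2}\frac{\sqrt a}{k}\Big)^h\sum_{\rm gluings}\prod_Vw(V),\qquad
w(V)=\frac{\min_{c\in V}n_c}{\prod_{c\in V}\sqrt{n_c}}.\tag{8}$$

A vertex consisting of exactly two ordinary corners has weight one. Erase all such vertices. The retained corners divide the polygons into arcs, which are glued in pairs. The original gluing is determined by the retained corners and this pairing.

Now replace the sizes $K$ and $k$ by $N$, and $a$ by $a'=\min(a,N)$. Denote the new weights by $w'$. We claim that a retained vertex with $j$ ordinary corners satisfies
$$w(V)\le s^{-j}w'(V).\tag{9}$$
There are three cases.

1. If $V$ has no special corner, then $j\ge3$ and $w/w'\le(N/K)^{j/2-1}\le(N/K)^{j/6}$.
2. If $V$ contains a corner of size $1$, or at least two special corners of size $a$, then $w/w'\le(N/k)^{j/2}$.
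3. Otherwise $V$ has exactly one special corner, of size $a$, and $j\ge1$. Then $w/w'=(\max(a,N)/k)^{1/2}(N/k)^{(j-1)/2}$.

Each case gives (9).

Fix the retained corners, and now let $j$ be the total number of ordinary ones. There are $2h+j\le N$ arcs. Let $G$ be an $N\times N$ Hermitian Gaussian (GUE) matrix with unit-variance entries. Place $G$ on each arc. At each retained corner place the projection onto the first $n'_c$ coordinates, where $n_c'$ is its new size.

By Wick's formula, the expected product of the resulting $h$ traces is the sum of $\prod_V\min_{c\in V}n_c'$ over *all* pairings of arcs. Every trace contains a rank-one projection, so this sum is at most $\mathbb E\|G\|^{2h+j}\le(C\sqrt N)^{2h+j}$. Divide by $N^{j/2}(a')^{h/2}$, apply (9), and sum over the choices of retained corners:
$$\sum_{\rm gluings}\prod_Vw(V)\le\Big(\frac{C^2N}{\sqrt{a'}}\Big)^h\sum_j\binom Nj\Big(\frac Cs\Big)^j\le\Big(\frac{C^2e^{2C}N}{\sqrt{a'}}\Big)^h.$$
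With (8), this proves (7).

For (6), each polygon has only the special corner of size $1$. The prefactor in (8) becomes $((kK)^{s/2}/\sqrt k)^h$, and there are $h+j$ arcs. The same argument bounds the sum over gluings by $(C\sqrt N)^h$. ■

**The statistic.** From now on $\theta$ is sufficiently small. Fix $k$ with $K\le k\le C\theta^{-2}$, and let $\tau=c_1\theta$ for a constant $c_1=c_1(\kappa)\le1$. Take $Q$ from Lemma 1 with $\alpha=K/k$, so that $y=\sqrt{K/k}$. Set
$$h_0=2\lfloor K/\Lambda^8\rfloor,\qquad\sigma^2=\Lambda^9\max(1,\|Q\|^2)/K.$$
By (4) and Lemma 1,
$$h_0\ge\Lambda^3,\qquad h_0\sigma^2\ge\Lambda,\qquad1\le(\sigma/\theta)^4\le K^{-2}\theta^{-(4+o(1))/\omega(K/k)}.\tag{10}$$

Fix a node $i$ and disjoint sets $S,A$ not containing $i$. Put $T=\{i\}\cup S\cup A$ and $a=|A|$, and assume $|T|\le k$ and $1\le a\le h_0$. The target is
$$\rho(S,A)=\frac1M\sum_m\big\|P_A[(\Sigma_m)_{TT}]^{-1}e_i\big\|^2.$$
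In band $m$, let $B_t=y\,(I-x_{m,T}(t)x_{m,T}(t)^H)$ and
$$Y_m=\sum_{l,l'=0}^LQ_lQ_{l'}\,\mathrm{Av}\ e_i^HB_{t_1}\cdots B_{t_l}\,P_A\,B_{t_{l+1}}\cdots B_{t_{l+l'}}e_i.\tag{11}$$
This is real, since conjugation only reverses the products. Clip each $Y_m$ to $[-7h_0\sigma^2,7h_0\sigma^2]$, and let $\hat\rho(S,A)$ be the average of the clipped values.

**Lemma 3:** With probability at least $1-2\exp(-cMa\theta^4/\sigma^4)$,
$$\tfrac14\rho(S,A)-a\tau^2\le\hat\rho(S,A)\le4\rho(S,A)+4a\tau^2.\quad\bullet\tag{12}$$

*Proof:* Fix $m$ and write $\Sigma=(\Sigma_m)_{TT}$. Then $B_t=\bar B+E_t$, where $\bar B=y(I-\Sigma)$ and $E_t=-y\Sigma^{1/2}Z_t\Sigma^{1/2}$. Let $v=P_AQ(\bar B)e_i$. Independence gives $\mu_m:=\mathbb EY_m=\|v\|^2$, and Lemma 1 gives $\|Q(\bar B)-\Sigma^{-1}\|\le\tau$. Hence $\mu_m\le(\kappa+1)^2$, and the average $\bar\mu$ of the $\mu_m$ satisfies
$$\rho/2-\tau^2\le\bar\mu\le2\rho+2\tau^2.\tag{13}$$

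Expand (11) in the $E_t$. The terms with $q$ such factors to the left of $P_A$ and $q'$ to its right sum to
$$\mathrm{Av}\ e_i^H\,Q[E_{t_1},\dots,E_{t_q}]\,P_A\,Q[E_{t_{q+1}},\dots,E_{t_{q+q'}}]\,e_i,\tag{14}$$
where, with $R=(\zeta I-\bar B)^{-1}$,
$$Q[E_1,\dots,E_q]=\frac1{2\pi\iota}\oint_{|\zeta|=1}Q(\zeta)\,RE_1R\cdots E_qR\,d\zeta.$$
This follows by expanding each $R$ in powers of $1/\zeta$. On the contour, $\|R\|\le\kappa$ and
$$\|\Sigma^{1/2}R\Sigma^{1/2}\|\le\max_{1/\kappa\le x\le1}\frac{x}{1-y(1-x)}\le1.$$

Let $s=q+q'$. If $q,q'\ge1$, then (14) is an integral of sums $\Psi$ of the type in (7). The low-rank factors come from $P_A$ and $e_ie_i^H$, and the total weight of the integral is at most
$$\kappa^4\|Q\|^2\,\frac{y^s}{K(K-1)\cdots(K-s+1)}\le C\|Q\|^2(kK)^{-s/2}.$$
Here we used $s^2\le4L^2\le K$. If exactly one of $q,q'$ is zero, that side of (14) equals $v$ or $v^H$. Then (6) applies, with total weight at most $C\|Q\|\,\|v\|(kK)^{-s/2}$.

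Since $s\le C\Lambda$, the hypotheses of Lemma 2 hold for all even $h\le h_0$. Put $V_m=\sigma^2\mu_m+a\sigma^4$. Summing over $q,q'$ gives
$$\|Y_m-\mu_m\|_h\le CL^{3/2}\|Q\|\sqrt{\frac{h\mu_m}K}+CL^3\|Q\|^2\frac{\sqrt{ah}+h}K\le\sqrt{hV_m}+h\sigma^2.\tag{15}$$

We have $\mu_m\le h_0\sigma^2$ and $V_m\le2h_0\sigma^4$, so (15) is at most $3h_0\sigma^2$ at $h=h_0$. Clipping acts only when $|Y_m-\mu_m|\ge6h_0\sigma^2$. It therefore changes the mean by at most $6h_0\sigma^22^{-h_0}$. This is $o(\tau^2)$, because $h_0\sigma^2\le e^{C\Lambda^2}$ by (2) and Lemma 1, whereas $h_0\ge\Lambda^3$.

Clipping does not increase the distance to $\mu_m$, and it bounds that distance by $8h_0\sigma^2$. The centered clipped variable thus has $h$-norm at most $C(\sqrt{hV_m}+h\sigma^2)$ for *every* even $h$. Such a variable has log moment generating function at most $C\lambda^2V_m$ for $|\lambda|\le c/\sigma^2$ [12, Theorem 2.3]. Independence across bands yields
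$$\mathbb P(|\hat\rho-\mathbb E\hat\rho|>u)\le2\exp\Big(-cM\min\Big\{\frac{u^2}{\sigma^2\bar\mu+a\sigma^4},\frac u{\sigma^2}\Big\}\Big).$$
Take $u=(\bar\mu+a\tau^2)/4$. Since $\sigma\ge\theta$, the minimum is at least $ca\theta^4/\sigma^4$. Outside the exceptional event, $|\hat\rho-\bar\mu|\le(\bar\mu+a\tau^2)/2$, and (13) gives (12). ■

*Proof of Theorem 1:* Take $k=\max(K,d+h_0+1)$ and $\tau=\theta/(5\kappa^2)$. For a node $i$, call $S$ *acceptable* if $|S|\le d$ and $\hat\rho(S,A)\le4|A|\tau^2$ for every $A$ disjoint from $S\cup\{i\}$ with $1\le|A|\le h_0$. The selector joins $i$ to the members of an acceptable set of least cardinality, if one exists.

Let $S_0$ be the true neighborhood of $i$. Let $\psi_j(S)$ be the band average of $|\mathrm{Cov}(x_j,x_i\mid x_S)|^2$. In one band, let $\Gamma$ be the conditional covariance of $x_{\{i\}\cup A}$ given $x_S$. Its eigenvalues lie in $[1/\kappa,1]$, and block inversion gives
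$$[\Sigma_{TT}^{-1}]_{Ai}=-\Gamma_{AA}^{-1}\,\Gamma_{Ai}\,[\Gamma^{-1}]_{ii}.$$
Therefore
$$\sum_{j\in A}\psi_j(S)\le\rho(S,A)\le\kappa^4\sum_{j\in A}\psi_j(S).\tag{16}$$
This population inequality holds for sets of any size. If $S\cup A\supseteq S_0$, the $i$th column of $\Sigma_{TT}^{-1}$ is the restriction of the $i$th column of $\Omega_m$. Thus $\rho(S,A)=0$ whenever $S\supseteq S_0$. Taking $A=S_0\setminus S$ and using (A2)–(A3) also gives
$$\sum_{j\in S_0\setminus S}\psi_j(S)\ge|S_0\setminus S|\,\theta^2/\kappa^4=25\,|S_0\setminus S|\,\tau^2.\tag{17}$$

We have $\omega(K/k)\sim\omega(K/d)$, and $d/h_0\le\Lambda^8C^{1/\omega(K/d)}$ by (2). Hence (10) and $M\ge M_\varepsilon$ make the failure probability in Lemma 3 at most $2p^{-8a(1+d/h_0)}$.

The set $S_0$ is acceptable if (12) holds for $S_0$ and every $A$. There are at most $p^a$ sets $A$ of size $a$.

Next consider $S\ne S_0$ with $|S|\le|S_0|$, and put $t=|S_0\setminus S|\ge1$. There are at most $p^{2t}$ such sets. Let $A$ consist of the $a=\min(t,h_0)$ members of $S_0\setminus S$ with the largest $\psi_j(S)$. By (16)–(17), $\rho(S,A)\ge25a\tau^2$, so (12) makes $S$ unacceptable. Moreover, $a(1+d/h_0)\ge t$.

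Summing over nodes, the error probability is at most $2p\sum_{a\ge1}p^{-7a}+2p\sum_{t\ge1}p^{-6t}\le1/p$. ■

## 5. PROOF OF THEOREM 2

The converse rests on a rational function that is much larger at zero than on the typical spectrum of a sample Gram matrix.

**Lemma 4:** Let $\alpha\le\alpha_1<1$, and let $\tau$ be sufficiently small in terms of $\kappa$ and $\alpha_1$. There are $r\le C\ln(1/\tau)$ points $u_l\in[0,1-1/\kappa]$ and real weights $\pi_l$, with $\sum_l|\pi_l|\le\kappa^2$ and $\sum_l\pi_l=\tau$, such that
$$F(\eta)=\sum_{l=1}^r\frac{\pi_l}{1+\beta_l\eta},\qquad\beta_l=\frac{u_l}{(1-u_l)(1-\alpha u_l)},\tag{18}$$
satisfies $|F(\eta)|\le C\ln^2(1/\tau)(C\tau)^{1/\omega(\alpha)}$ for all real $\eta$ with
$$|\eta-1-\alpha|\le2y\,\big(1+c/\ln^2(1/\tau)\big).\quad\bullet\tag{19}$$

*Proof:* Let $n=\lfloor\gamma^{-1}\ln(1/(4\tau))\rfloor$. The jump of $\Phi^{-n}$ across the slit defines a real measure $\nu^0$ on $[0,b]$ through
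$$\int f\,d\nu^0=\frac1{2\pi\iota y}\oint_{\rm slit}f(\zeta)\Phi(\zeta)^{-n}d\zeta.$$
Its total variation is at most $b/(\pi y)<1$. Moving the contour to the unit circle shows that every moment of $\nu^0$ has modulus at most $e^{-n\gamma/\omega}/y$.

For a measure $\nu$ on $[0,b]$, write
$$G_\nu(x)=\int\frac{d\nu(\zeta)}{1-2x\zeta+\zeta^2}=\sum_{l\ge0}U_l(x)\int\zeta^ld\nu.$$
The $U_l$ are Chebyshev polynomials of the second kind, and $|U_l(x)|\le(l+1)e^{ls}$ for $|x|\le\cosh s$, $s\ge0$. At $x_0=(y+1/y)/2$, the denominator is $(1-\zeta/y)(1-y\zeta)$. Moving the contour across its zero at $y$ gives
$$G_{\nu^0}(x_0)\ge\frac{e^{-n\gamma}}{1-y^2}-\frac{e^{-n\gamma/\omega}}{(1-y)^2}\ge2\tau,$$
because $y$ and $\omega$ are bounded away from one.

Let $N=\lceil Cn\rceil$. Apply Carathéodory's theorem to the curves $\pm(1,\zeta,\dots,\zeta^{N-1})$. It gives a real measure $\nu$ with at most $N+1$ atoms in $[0,b]$, total variation at most one, and the same moments of order below $N$ as $\nu^0$. For $C$ large,
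$$|G_\nu(x_0)-G_{\nu^0}(x_0)|\le2\sum_{l\ge N}(l+1)(1-1/\kappa)^l\le\tau.$$
For $|x|\le1+N^{-2}$, split the series at $N$ and use (2):
$$|G_\nu(x)|\le CN^2\big(e^{-n\gamma/\omega}/y+b^N\big)\le CN^2(C\tau)^{1/\omega}.$$

Scale $\nu$ down so that $G_\nu(x_0)=\tau$. Write its atoms as $yu_l$, with weights $\nu_l$. For $x=(1+\alpha-\eta)/(2y)$,
$$1-2xyu_l+\alpha u_l^2=(1-u_l)(1-\alpha u_l)(1+\beta_l\eta).$$
Thus $\pi_l=\nu_l/((1-u_l)(1-\alpha u_l))$ gives $F(\eta)=G_\nu(x)$, and in particular $F(0)=\tau$. ■

It suffices to prove Theorem 2 along an arbitrary sequence satisfying (4) with $\theta\to0$ and $K/d\to\alpha_0\in[0,\infty]$. Write $\omega=\omega(K/d)$.

**Lemma 5:** If $c_0(\kappa)$ is small enough, then eventually there are priors $\Pi_0,\Pi_1$ on $(d+1)\times(d+1)$ matrices $I\preceq\Omega\preceq\kappa I$ with the following properties. Under $\Pi_0$, $\Omega_{12}=0$. Under $\Pi_1$, $|\Omega_{12}|=2\kappa\theta$. The resulting marginal densities of $K$ snapshots satisfy
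$$\Delta:=1-\int\sqrt{f_0f_1}\le\min\big\{\tfrac12,\ K^2\theta^{(4-\varepsilon/2)/\omega}\big\}.\quad\bullet\tag{20}$$

*Proof:* First suppose $\alpha_0<1$. In this case constants may also depend on $\alpha_0$ and $\varepsilon$. Put $d'=d-1$ and $\alpha=K/d'$. By continuity and (2), we can fix $\kappa'\in(1,\kappa)$ such that the exponent $\omega'$ for $(\alpha,\kappa')$ eventually satisfies $\omega'\le(1+\varepsilon/16)\omega$.

Let $\xi>0$ be a small constant, chosen in Step 3. Apply Lemma 4 with $\kappa'$ and $\tau=2\kappa\theta/\xi$, and multiply the weights by $\xi$. Then $r\le C\Lambda$ and
$$\sum_l\pi_l=2\kappa\theta,\qquad\sum_l|\pi_l|\le\kappa^2\xi,\qquad|F|\le\delta:=\theta^{(1-o(1))/\omega'}\ \text{ on the interval (19)}.$$

*Step 1: the priors.* Start with independent $v_1,\dots,v_{2r}\sim\mathcal N_c(0,I_{d'}/d')$ and a uniform phase $\phi$. Put $u_{r+l}=u_l$ and $\beta_{r+l}=\beta_l$, and define
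$$\Omega=I+\sum_{l=1}^{2r}w_lw_l^H,\qquad w_l=\begin{bmatrix}g_l\\ \sqrt{\beta_l}\,v_l\end{bmatrix},\qquad g_l\in\mathbb C^2.$$
For $l\le r$, the two hypotheses use
$$\begin{aligned}
\text{hypothesis 0:}&\quad g_l=\sqrt{|\pi_l|}\,(1,0)^\top,&&g_{r+l}=\sqrt{|\pi_l|}\,(0,1)^\top,\\
\text{hypothesis 1:}&\quad g_l=\sqrt{|\pi_l|}\,(1,\mathrm{sign}(\pi_l)e^{\iota\phi})^\top,&&g_{r+l}=0.
\end{aligned}$$
Then $\Omega\succeq I$, and $\Omega_{12}$ is as required. Under each hypothesis, reweight the law of $(v,\phi)$ by $(\det\Omega)^{-K}$ and normalize. In Step 3 we will also condition on $\Omega\preceq\kappa I$.

Write the data as $X=[x(1)\cdots x(K)]^H=[X_1\ X_2\ X_3]$, where $X_1,X_2$ are columns and $X_3$ is $K\times d'$. Let $H=X_3X_3^H/d'$. The reweighting cancels the determinant in the Gaussian likelihood. The marginal density is therefore proportional to $e^{-\mathrm{tr}X^HX}\,\mathbb E\prod_le^{-\|Xw_l\|^2}$, with the expectation under the original law of $(v,\phi)$. For any $z\in\mathbb C^K$,
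$$\mathbb E\,e^{-\|z+\sqrt{\beta_l}X_3v_l\|^2}=\det(I+\beta_lH)^{-1}\,e^{-z^H(I+\beta_lH)^{-1}z}.\tag{21}$$
All factors agree under the two hypotheses, except for the cross term between $X_1$ and $X_2$. Hence $f_1/f_0$ is a constant multiple of
$$\mathcal L=\mathbb E_\phi\,e^{-2\mathrm{Re}(e^{\iota\phi}Z)}=\sum_{j\ge0}\frac{|Z|^{2j}}{(j!)^2}\in[1,e^{|Z|^2}],\qquad Z=X_1^HF(H)X_2.$$

*Step 2: closeness of the marginals.* We have
$$1-\Big(\int\sqrt{f_0f_1}\Big)^2=\min_{\lambda}\int(\sqrt{f_1}-\lambda\sqrt{f_0})^2\le\mathbb E_1(1-\mathcal L^{-1/2})^2\le\mathbb E_1\min(1,|Z|^4).\tag{22}$$
Under hypothesis 1, condition on $(X_3,\phi)$ and use an eigenbasis of $H$, with eigenvalues $\eta_t$. By (21), the pairs $(X_{1t},X_{2t})$ are independent centered complex Gaussians. Each has precision matrix at least $I$, with off-diagonal modulus $|F(\eta_t)|$. Its variances are thus at most one, and its cross-covariance has modulus at most $|F(\eta_t)|$.

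Suppose all $\eta_t$ lie in (19). Then $Z=\sum_tF(\eta_t)X_{1t}^*X_{2t}$ has conditional mean of modulus at most $K\delta^2$, and centered fourth moment at most $CK^2\delta^4$. The conditional expectation of $\min(1,|Z|^4)$ is then at most $CK^2\delta^4$, with $C$ absolute.

To locate the $\eta_t$, we use the following bound [13, Sec. 6.2]. For an $N\times K$ standard complex Gaussian matrix, the largest singular value exceeds $\sqrt N+\sqrt K+t$ with probability at most $e^{-t^2}$. If $K/N$ is bounded away from one from below and $t\ge C\sqrt{\ln K}$, the smallest is less than $\sqrt N-\sqrt K-t$ with probability at most $e^{-t^2/4}$.

Given $\Omega$, the covariance of the last $d'$ coordinates lies between $I$ and a projection of rank $d'-2r$. Thus $d'H$ lies between white Wishart matrices with $d'-2r$ and $d'$ degrees of freedom. Take $t=\sqrt K/\Lambda^3$. Except with probability $e^{-\Lambda^4}$, all eigenvalues of $H$ are within $Cy/\Lambda^3$ of $[(1-y)^2,(1+y)^2]$, and hence lie in (19). Therefore (22) is at most $CK^2\delta^4+e^{-\Lambda^4}$.

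*Step 3: the upper eigenvalue bound.* Let $T$ be the Gram matrix of $v_1,\dots,v_{2r}$, and let $B=\mathrm{diag}(\beta_l)$. The Gram matrix of the $w_l$ is $B^{1/2}TB^{1/2}$ plus a positive semidefinite matrix of trace at most $2\kappa^2\xi$. Hence
$$\|\Omega\|\le1+2\kappa^2\xi+\|B^{1/2}TB^{1/2}\|,\qquad1\le\frac{\det\Omega}{\det(I+BT)}\le e^{2\kappa^2\xi}.\tag{23}$$
Under either prior, the law of $T$ is thus at most $e^{2\kappa^2\xi K}$ times the probability law $\widetilde{\mathbb P}$ whose density is proportional to
$$(\det T)^{d'-K-2r}\,e^{-d'\mathrm{tr}T+K\chi(T)},\qquad\chi(T)=-\ln\det(T^{-1}+B).$$

The function $\chi$ is concave, because the parallel sum $(T^{-1}+B)^{-1}$ is operator concave in $T$. Its gradient is $(T+TBT)^{-1}$. At $T_*=\mathrm{diag}(1-\alpha u_l)$, substitution of (18) gives
$$d'I-K\nabla\chi(T_*)=(d'-K)T_*^{-1}.$$
Let $\mathbb P_W$ be the complex Wishart law with $d'-K$ degrees of freedom and mean $T_*$. It follows that $d\widetilde{\mathbb P}/d\mathbb P_W\propto e^{-KD(T)}$, where $D\ge0$ is the gap between $\chi$ and its tangent plane at $T_*$.

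Since $\ln\det T-\chi(T)$ is also concave, $D$ is at most the corresponding gap for $\ln\det T$. A Wishart determinant is a product of independent gamma variables, which gives
$$\mathbb E_WD\le-\mathbb E_W\ln\det(T_*^{-1}T)\le Cr^2/d'.$$
Jensen's inequality now yields $\widetilde{\mathbb P}\le e^{Cr^2}\mathbb P_W$.

Fix $s>0$ with $1+(1+s)(\kappa'-1)<\kappa$. The largest singular value bound gives $\mathbb P_W(T\not\preceq(1+s)T_*)\le e^{-cd'}$ eventually, with $c$ independent of $\xi$. Also,
$$\|B^{1/2}T_*B^{1/2}\|=\max_l\frac{u_l}{1-u_l}\le\kappa'-1.$$
Choose $\xi$ small. By (23), each prior then violates $\Omega\preceq\kappa I$ with probability at most $\exp(2\kappa^2\xi K+Cr^2-cd')\le e^{-\Lambda^4}$.

Condition both priors on $\Omega\preceq\kappa I$. This changes each marginal by at most $e^{-\Lambda^4}$ in total variation. The triangle inequality for Hellinger distance gives
$$\Delta\le CK^2\delta^4+Ce^{-\Lambda^4}\le K^2\theta^{(4-o(1))/\omega'},$$
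where we used $1/\omega'\le C\Lambda$. This implies the second bound in (20). It also gives $\Delta\to0$, since $K\le\theta^{-2}$ and $\limsup\omega'<1$.

*The case $\alpha_0\ge1$.* Here $\omega\to1$. Use Step 1 with $r=1$, $\beta_1=0$ and $\pi_1=2\kappa\theta$. Then $F\equiv2\kappa\theta$ and $\Omega\preceq\kappa I$ always, so no exceptional events arise. Step 2 gives $\Delta\le C\kappa^4K^2\theta^4$ with $C$ absolute. This proves (20) if $c_0(\kappa)$ is small enough. ■

*Proof of Theorem 2:* Fix $c_0$ as in Lemma 5, with also $c_0\le\frac1{48}\big(\frac{\kappa-1}{\kappa+1}\big)^2$.

Take a principal submatrix of order $d+1$ of a Sylvester–Hadamard matrix of order at most $2d$. Set its diagonal and its $(1,2)$ and $(2,1)$ entries to zero, and call the result $A$. Then $\|A\|\le\sqrt{2d}+2\le4\sqrt d$, so
$$\Omega^\circ=\frac{\kappa+1}2I+\frac{\kappa-1}{8\sqrt d}A$$
satisfies (A2). Every pair other than $\{1,2\}$ has squared partial coherence at least $3\theta^2$ under $\Omega^\circ$.

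Form $\lfloor\sqrt p\rfloor\ge3$ disjoint, mutually independent blocks of $d+1$ nodes. Leave the other nodes isolated, with unit variance. Give each block an independent fair bit. In $\lfloor M/2\rfloor\ge M/3$ bands, every block has precision matrix $\Omega^\circ$. In each remaining band, draw its precision matrix independently from $\Pi_0$ or $\Pi_1$, according to its bit.

Every realization satisfies (A1)–(A3). Each block is a clique, except that its edge $\{1,2\}$ is absent exactly when its bit is zero. Recovering $\mathcal E_0$ therefore recovers all the bits.

The Bayes error for two equally likely densities is at least one quarter of their squared Hellinger affinity. By (20) and $M\le M_{-\varepsilon}$, the Bayes error for one bit is thus at least
$$\tfrac14(1-\Delta)^{2M}\ge\tfrac14e^{-4M\Delta}\ge\tfrac14p^{-4\theta^{\varepsilon/2}}.$$
The blocks are independent, so any selector has average success probability at most
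$$\exp\big(-\tfrac14\lfloor\sqrt p\rfloor\,p^{-4\theta^{\varepsilon/2}}\big)\le e^{-3/4+o(1)}<\tfrac12.$$
Under some realization of the model, its success probability is no larger than this average. ■

## 6. PROOF OF THEOREM 3

Use the statistic of Sec. 4 with singletons $A=\{j\}$, with $k=C_1d+2$ and with $\tau=c_1\theta$. The integer $C_1$ is large and $c_1$ is small, both depending only on $\kappa$.

Since $K/d\to0$, (2) gives $\omega(K/k)\sim\omega(K/d)\to0$. In particular, $k\le\theta^{-o(1)/\omega(K/d)}$. By (10), Lemma 3 and a union bound over at most $p^k$ triples, (12) holds for all $(i,S,j)$ with $|S|\le C_1d$, with probability at least $1-1/p$. We work on this event.

For each node $i$, start with $S=\emptyset$ and repeat the following steps.

1. Stop if $\hat\rho(S,j)\le4\tau^2$ for all $j\notin S\cup\{i\}$. Otherwise add a maximizer of $\hat\rho(S,j)$ to $S$.
2. If $|S|>C_1d$, remove a member $j$ that minimizes $\hat\rho(S\setminus j,j)$.

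Let $e(S)\in[0,1]$ be the band average of $\mathrm{Var}(x_i\mid x_S)-\mathrm{Var}(x_i\mid x_{S_0})$. Adding a set $A$ reduces the conditional variance by $\Gamma_{iA}\Gamma_{AA}^{-1}\Gamma_{Ai}$. Hence, by (16),
$$e(S)-e(S\cup A)\asymp\sum_{j\in A}\psi_j(S)\asymp\rho(S,A).\tag{24}$$
The excess variance is also at least $1/\kappa$ times the squared distance between the regression vectors on $S$ and on $S_0$. The latter vector vanishes outside $S_0$, so
$$\sum_{j\in S\setminus S_0}\rho(S\setminus j,j)\le\kappa^3e(S).\tag{25}$$

Suppose $t=|S_0\setminus S|\ge1$. The first inequality in (17), with (24), gives $\max_j\rho(S,j)\ge c\,e(S)/t\ge c\theta^2$. For small $c_1$, (12) shows that the procedure does not stop and that Step 1 reduces $e$ by at least $c\,e(S)/t$.

If Step 2 is executed, the current set contains at least $(C_1-1)d$ non-neighbors. By (12), (24) and (25), the removal increases $e$ by at most $Ce(S)/((C_1-1)d)+C\tau^2$. For large $C_1$ and small $c_1$, this is at most half the preceding reduction.

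Thus $S\supseteq S_0$ after $O(\theta^{-2})$ rounds, and the procedure then stops by (12). At that point $\rho(S\setminus j,j)$ is zero for $j\in S\setminus S_0$ and at least $\theta^2$ for $j\in S_0$. Keeping the members with $\hat\rho(S\setminus j,j)>4\tau^2$ returns $S_0$.

In total, $O(p^2\theta^{-2})$ statistics are evaluated. Direct evaluation of (11), with precomputed coefficients, costs $K^{O(\Lambda)}$ operations per band. ■

## 7. NUMERICAL EXAMPLE

Take $\kappa=4$, $\theta^2=c_0/d$ and $K\sim\alpha d$, and let $d\to\infty$ in the range (4). Formula (5) becomes $M^*=d^{\,2/\omega-2+o(1)}\ln p$. The following rounded values come from evaluating (1); they are not simulation results.

| $K/d$ | 1 | 3/4 | 1/2 | 1/4 | 1/10 |
|---|---|---|---|---|---|
| $\omega$ | 1 | 0.78 | 0.63 | 0.49 | 0.40 |
| exponent of $d$ in $M^*$ | 0 | 0.6 | 1.2 | 2.0 | 3.0 |

With $d$ snapshots per band, $d^{o(1)}\ln p$ bands suffice. With a quarter as many snapshots, every method needs about $d^2\ln p$ bands in the worst case.

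## 8. CONCLUSIONS

For multiband complex Gaussian graphical models with a fixed condition number bound, we determined the exact exponent of the minimax number of bands in the range (4). Recovery remains possible below $K=d$, at a cost governed by the harmonic measure (1). The result does not determine the lower-order factors in (5), and it does not cover $K<\ln^{11}(1/\theta)$. We do not know whether an efficient algorithm attains the exact exponent when $K/d$ tends to a positive constant.
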